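# On the reduction of nonregular inequality systems to linear ones

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 90C30, 49J53, 58K40, 52C35.

*Key words and phrases.* Calmness, cone reducibility, linearization of constraints, total unimodularity.

**Abstract**

The paper determines when finitely many constraints of class $C^k$, $1\le k\le\infty$, with nonzero but possibly dependent gradients acquire the signs of linear functions after a local $C^k$ change of variables. This happens if and only if all equality subsystems are calm and, at each nearby point, the Taylor polynomials of the active constraints pass an algebraic test. No constant rank assumption is made. For $m$ constraints with a Jacobian of rank $r$, the test is needed only up to order $m-r-1$, and this order is sharp. For feasible sets, a similar criterion without the bound on the order characterizes $C^k$-cone reducibility, provided that the Mangasarian-Fromovitz Constraint Qualification holds and no linearized inequality is redundant. For Jacobians of network type, calmness of the equality subsystems alone suffices for every $k$. For totally unimodular Jacobians it suffices for $k=1$, but in general not for $k=2$.

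## 1 Introduction

The reduction approach of Bonnans and Shapiro [2] represents a constraint set locally as the preimage of a cone under a smooth submersion. If the cone is polyhedral, second order analysis of the set becomes that of linear constraints. For instance, the co-derivative of the normal cone mapping is then given exactly by the results of [13] and [4]. Under the Linear Independence Constraint Qualification (LICQ), an inequality system reduces to an orthant. Henrion, Outrata and Surowiec [7] showed by an example that a system violating LICQ may still reduce to a nonregular polyhedron. For other systems they used an upper estimate from [14]. They proved that it holds under the Mangasarian-Fromovitz Constraint Qualification (MFCQ) if all equality subsystems are calm, and they suggested that this condition is close to Janin's constant rank constraint qualification (CRCQ) [9].

This leaves open how a reducible system can be recognized, and what reducibility has to do with calmness. Later work has taken other routes. Gfrerer and Outrata [5] calculate co-derivatives by means of 2-regularity. In [10] and [1], systems of constant rank type are rewritten as nonlinear systems satisfying MFCQ. The canonical form of [12] makes a linearly independent part of the constraints linear, and [6] classifies the constraint germs of generic families with few parameters. We are not aware of a necessary and sufficient condition for reducibility in this literature.

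The aim of this paper is to give such conditions. The first result (Theorem 3.1) concerns feasible sets satisfying MFCQ with an irredundant linearization. Such a set is $C^k$-cone reducible exactly if the calmness hypothesis of [7, Prop. 3.1] holds and the constraints can be linearized to order $k$ at each nearby feasible point separately. No continuity or uniformity with respect to the point is required, and no derivative is lost. The second result (Theorem 3.2) concerns the simultaneous linearization of all constraints on a full neighbourhood, and assumes only that their gradients are nonzero. Here a finite order decides everything: for $m$ constraints of rank $r$, a linearization of class $C^{\max\{1,m-r-1\}}$ can be replaced by one which is as smooth as the data, and analytic for analytic data. The last part asks when calmness alone is enough. For $C^1$ linearization, with subsystems and parameters admitted, this is so exactly for Jacobians which are totally unimodular up to scaling and a linear change of variables (Theorem 3.3). For Jacobians of network type it is so in every smoothness class (Theorem 3.4).

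The proofs use Whitney's extension theorem along the faces of the linearized system. The bound on the order adapts an argument of Derksen and Sidman [3] from commutative algebra.

## 2 Some concepts and tools

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is of class $C^k$, $1\le k\le\infty$, the reference point is $0$, and $F(0)=0$. All statements are local around $0$. Orders $j\le k$ are always finite. The rows $a_i$ of $A:=\nabla F(0)$ are assumed to be nonzero. We put
$$\ell_i:=\langle a_i,\cdot\rangle,\quad E_i:=\ker\ell_i,\quad S_i:=F_i^{-1}(0),\quad I(x):=\{i\mid F_i(x)=0\},$$
$$C:=\{x\mid F(x)\le0\},\qquad P:=\{x\mid Ax\le0\},\qquad c:=m-\operatorname{rank}A,$$
and call $c$ the *defect*. For an index set $I$, we write $F_I$, $A_I$ for the corresponding rows and put $Y_I:=\operatorname{span}\{a_i\mid i\in I\}$. A *basis* of $I$ indexes a maximal independent subfamily of these rows. A *circuit* indexes a minimal dependent family. The letter $\kappa$ denotes various constants, and $\varepsilon$ a number that becomes arbitrarily small as the neighbourhood shrinks.

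A multifunction $H$ is *calm* at $(0,0)$ if $d(x,H(0))\le\kappa\|\alpha\|$ for all small $\alpha$ and all small $x\in H(\alpha)$. As in [7], we consider
$$\tilde H_I(\alpha):=\{x\mid F_I(x)=\alpha\},\qquad H_I(\alpha):=\{x\mid F_I(x)=\alpha,\ F_i(x)\le0\ (i\notin I)\}$$
and the condition

**(C)** all equality subsystems $\tilde H_I$ are calm at $(0,0)$.

The set $C$ is *$C^k$-cone reducible* at $0$ if locally $C=\Xi^{-1}(K)$ for a pointed closed convex cone $K$ and a $C^k$ submersion $\Xi$ with $\Xi(0)=0$ [2, Def. 3.135]. A *chart* is a local diffeomorphism $\Phi$ with $\Phi(0)=0$ and $\nabla\Phi(0)=\mathrm{id}$.

**Definition 2.1.** $F$ is *$C^k$-linearizable* if there is a $C^k$ chart $\Phi$ with $\operatorname{sign}F_i(x)=\operatorname{sign}\ell_i(\Phi(x))$ for all $i$ and all $x$ near $0$.

Such a chart linearizes at once all equality, inequality and complementarity systems formed from the $F_i$. We state the pointwise counterpart for an arbitrary Euclidean space $Y$.

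**Definition 2.2.** Let nonzero linear forms $\ell_i$ on $Y$ be given, and let $f_i$ be $C^k$ functions vanishing at $x\in Y$ with nonzero gradients. A $C^j$ mapping $\Theta:Y\to Y$ *linearizes $f$ to order $j$ at $x$* if $\Theta(x)=0$, $\nabla\Theta(x)$ is invertible and, for all $i$,
$$\ell_i(\Theta(x'))=o(\|x'-x\|^j)\quad\text{as }x'\to x,\ f_i(x')=0 .$$
Condition **(L$_j$)** holds at $x$ if $F_{I(x)}$ can be linearized to order $j$ at $x$, with respect to the forms $\ell_i$ taken at the origin. For $j\le0$ the condition is void.

This notion is invariant under $C^k$ diffeomorphisms, and $\Theta$ can always be taken polynomial. Condition (L$_1$) says that $\nabla F_i(x)=u_iT^Ta_i$ $(i\in I(x))$ for some invertible $T$ and numbers $u_i\neq0$. Condition (L$_2$) asks in addition for a quadratic mapping $Q$ with
$$u_i\langle a_i,Q(h)\rangle=\langle h,\nabla^2F_i(x)h\rangle\quad\forall h\in\ker\nabla F_i(x),\ \forall i\in I(x).$$

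We use three known tools. The first is Hoffman's lemma [8]: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints.

The second is Whitney's extension theorem [11, Ch. I]. Let $f_\alpha$ $(|\alpha|\le k)$ be continuous functions on a compact set. Suppose that, for all $|\alpha|\le j\le k$ and uniformly on that set,
$$f_\alpha(x')-\sum_{|\beta|\le j-|\alpha|}f_{\alpha+\beta}(x)\frac{(x'-x)^\beta}{\beta!}=o(\|x'-x\|^{j-|\alpha|}).\tag{1}$$
Then the $f_\alpha$ are the restrictions of the derivatives $\partial^\alpha f$ of a $C^k$ function. We call a function *$k$-flat* at a point if it vanishes there together with its derivatives of order at most $k$.

The third comes from matroid theory [16, Chs. 5, 6]. Say that $A$ is of *unimodular type* if $DAT$ is totally unimodular for some invertible $T$ and invertible diagonal $D$.

- **(M1)** (Tutte) $A$ is of unimodular type if and only if its row matroid has no minor $U_{2,4}$, the matroid of four pairwise independent vectors in a plane. Graphic matroids and their duals have no such minor.
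- **(M2)** (Brylawski and Lucas) If $A$ is of unimodular type, then every matrix of the same size with the same row matroid has the form $DAT$.

## 3 On the linearization of constraint systems

### 3.1 Calmness and pointwise linearization

We start with three elementary lemmas.

**Lemma 3.1.** *Let $B$ be a basis of $I$.*

1. *$\tilde H_I$ is calm if and only if $F_B(x)=0$ implies $F_I(x)=0$ near $0$. In this case $F_I^{-1}(0)$ is a manifold of codimension $\operatorname{rank}A_I$, on which $\operatorname{rank}\nabla F_I=\operatorname{rank}A_I$.*
2. *If $H_I$ is calm, then near $0$*
$$F_B(x)=0,\ \ F_i(x)\le0\ (i\notin I)\ \Longrightarrow\ F_I(x)=0.\tag{2}$$
3. *If $\tilde H_K$ is calm for all circuits $K$, then (C) holds.*

*Proof.* Write $A_I=RA_B$, so that $F_I-RF_B$ has derivative zero at $0$. Assume calmness, and let $x$ satisfy the premise in 1. or 2. There is some $x'$ with $F_I(x')=0$ and $\|x-x'\|\le\kappa\|F_I(x)\|$. Comparing the values of $F_I-RF_B$ at $x$ and $x'$ gives $\|F_I(x)\|\le\varepsilon\kappa\|F_I(x)\|$. Hence $F_I(x)=0$.

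The remaining assertions of 1. hold because $F_B$ is a submersion. For 3., apply 1. to the circuit contained in $B\cup\{i\}$, for each $i\in I\setminus B$. □

The next lemma shows that a linearization can be computed one degree at a time, without revising earlier choices.

**Lemma 3.2.** *Let $2\le j\le k$, and let the identity linearize $f$ to order $j-1$ at $0$. Then there are homogeneous polynomials $g_i$ of degree $j$ with $\ell_i+g_i=o(\|x\|^j)$ on $f_i^{-1}(0)$. The system $f$ can be linearized to order $j$ at $0$ if and only if the linear equations*
$$\ell_i\circ\theta=g_i\quad\text{on }\ker\ell_i\quad\text{for all }i\tag{3}$$
*have a homogeneous polynomial solution $\theta$ of degree $j$. In this case $\mathrm{id}+\theta$ is such a linearization.*

*Proof.* The set $f_i^{-1}(0)$ is the graph over $\ker\ell_i$ of a $(j-1)$-flat function. Its Taylor expansion yields $g_i$, and shows that $\mathrm{id}+\theta$ linearizes to order $j$ exactly if (3) holds.

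Let $\Theta$ be any linearization to order $j$, and let $N$ be its Taylor polynomial of degree $j-1$. Then $\ell_i\circ N=o(\|x\|^{j-1})$ on $f_i^{-1}(0)$, hence on $\ker\ell_i$. By its degree, $\ell_i\circ N$ vanishes on $\ker\ell_i$. So the local diffeomorphism $N$ preserves $\ker\ell_i$, and $|\ell_i\circ N^{-1}|\le\kappa|\ell_i|$. Thus $N^{-1}\circ\Theta$ linearizes to order $j$, and its Taylor polynomial of degree $j$ has the form $\mathrm{id}+\theta$. □

**Lemma 3.3.** *Let $I\subseteq I(x)$, and let $Y\supseteq Y_I$ be a subspace. Let $\sigma:Y\to\mathbb R^n$ be of class $C^k$ with $\sigma(0)=x$ and $\operatorname{rank}\nabla(F_I\circ\sigma)(0)=\operatorname{rank}A_I$. If $F_I$ can be linearized to order $j$ at $x$, where $1\le j\le k$, then so can $F_I\circ\sigma$ at $0$.*

*Proof.* Let $\Theta$ linearize $F_I$, and let $\pi$ be the orthogonal projection onto $Y_I$. Each $\ell_i\circ\nabla\Theta(x)$ is a nonzero multiple of $\nabla F_i(x)$. Hence $\pi\circ\Theta\circ\sigma:Y\to Y_I$ is a submersion. Add a linear mapping into $Y\cap Y_I^\perp$ which makes the derivative invertible. The composition of the result with $\ell_i$ is $\ell_i\circ\Theta\circ\sigma$. □

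For $Y=Y_I$, we call $F_I\circ\sigma$ a *slice* of $F_I$ at $x$. A *cell* is the closure of a nonempty set of the form $\{x\mid\operatorname{sign}Ax=s\}$. For a cell $G$, put $I_G:=\{i\mid G\subseteq E_i\}$. The following proposition passes from pointwise data to a chart. Its proof is given in the appendix.

**Proposition 3.1.** *Let $J\subseteq\{1,\dots,m\}$ and $P_J:=\{x\mid A_Jx\le0\}$. Assume that for every cell $G\subseteq P_J$, with $I:=I_G$ and a basis $B$ of $I$, the following holds. Whenever $x$ is near $0$, $F_B(x)=0$ and $F_i(x)\le0$ for $i\in J\setminus I$, then*

1. *$F_I(x)=0$;*
2. *every slice of $F_I$ at $x$ can be linearized to every order $j\le k$.*

*Then there is a $C^k$ chart $\Phi$ such that $F_i\circ\Phi^{-1}$ vanishes on $P_J\cap E_i$ near $0$, for all $i$.*

### 3.2 Feasible sets – cone reducibility

**Theorem 3.1.** *Let MFCQ hold at $0$, and let no inequality of $Ax\le0$ be redundant. Then the following are equivalent:*

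1. *$C$ is $C^k$-cone reducible at $0$.*
2. *There is a $C^k$ chart $\Phi$ with $C=\Phi^{-1}(P)$ near $0$.*
3. *All multifunctions $H_I$ are calm at $(0,0)$, and (L$_j$) holds for all $j\le k$ at all $x\in C$ near $0$.*

*In 3., calmness may be replaced by implication (2) for the sets $I=I_G$, where $G$ runs through the faces of $P$.*

*Proof.* We first show that
$$F_i=0\ \text{ on }P\cap E_i\quad(i=1,\dots,m)\tag{4}$$
implies the local estimates
$$|F_i-\ell_i|\le\tfrac12|\ell_i|\ \text{ on }P,\qquad d(x,P)\le\kappa\max_i[F_i(x)]_+ .\tag{5}$$
For $z\in P$, Hoffman's lemma gives $z'\in P\cap E_i$ with $\|z-z'\|\le\kappa|\ell_i(z)|$. The function $F_i-\ell_i$ is $\varepsilon$-Lipschitz and vanishes at $z'$, which proves the first estimate. Now let $z$ be the projection of $x\notin P$ onto $P$. It is also the projection onto the cone defined by the inequalities active at $z$. So $\|x-z\|\le\kappa\ell_i(x)$ for some $i$ with $\ell_i(z)=0$. Since $F_i(x)\ge\ell_i(x)-\varepsilon\|x-z\|$, the second estimate follows. In particular, (4) implies that $C=P$ locally, with the same active indices.

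$1.\Leftrightarrow2.$ Complete $\Xi$ to a diffeomorphism, and compose it with the inverse of its derivative at $0$. This gives a chart mapping $C$ locally onto a closed cone. That cone is the tangent cone to $C$ at $0$, which is $P$ by MFCQ. Conversely, compose $\Phi$ with the projection onto $(\ker A)^\perp$.

$3.\Rightarrow2.$ Apply Proposition 3.1 with $J=\{1,\dots,m\}$. The cells in $P$ are its faces. The first assumption is (2), and the second follows from Lemma 3.3. In the new variables, (4) holds.

$2.\Rightarrow3.$ The conditions in 3. are invariant under charts, so let $C=P$. A relative interior point $z$ of the facet $P\cap E_i$ is a boundary point of $C$. Hence $F_p(z)=0$ for some $p$, and $\nabla F_p(z)$ is a positive multiple of $a_i$. No two rows of $A$ are positively proportional, so $p=i$ for small $z$. By continuity, (4) holds.

A facet is the closure of its interior in $E_i$. Thus $F_i|_{E_i}$ is $k$-flat on $P\cap E_i$, and $x\mapsto x-z$ establishes (L$_j$) at each $z\in P$.

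Finally, let $x\in H_I(\alpha)$, and let $z$ be its projection onto $P$. By (5), $\|x-z\|\le\kappa\|\alpha\|$, and then $\|A_Iz\|\le2\|F_I(z)\|\le\kappa\|\alpha\|$. Since $H_I(0)=P\cap\ker A_I$ locally, Hoffman's lemma yields calmness. □

The calmness condition in 3. is the hypothesis of [7, Prop. 3.1]. It was introduced there for systems not covered by reduction, and turns out to be necessary for reduction. If the equivalent conditions hold with $k\ge2$, then [7, Th. 3.1] gives the exact formula
$$D^*N_C(0,\bar v)(v^*)=\nabla^2\langle\bar v,\Phi\rangle(0)\,v^*+D^*N_P(0,\bar v)(v^*)\qquad(\bar v\in N_C(0)).$$

**Remark 3.1.** Under (C), irredundancy is no restriction. If $\ell_p\le0$ is redundant, then $a_p=\sum_{i\in B}\mu_ia_i$ with $\mu_i>0$, $p\notin B$ and independent $a_i$. By Lemma 3.1, the function $F_p-\sum_B\mu_iF_i$ vanishes on $F_B^{-1}(0)$. Its gradient at $0$ is zero, so its modulus is at most $\varepsilon\sum_B|F_i|$. Hence $F_B\le0$ implies $F_p\le0$, and $F_p$ can be deleted.

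The order in Theorem 3.1 cannot be bounded in terms of $m$ and $n$.

**Example 3.1.** In $\mathbb R^4$, let $\ell_i=-x_i$ and $\ell_{3+i}=x_i-x_4$ $(i=1,2,3)$, so that $P$ is the cone over a cube. For $d\ge1$, put $F_1:=\ell_1+x_3^{d+1}$ and $F_i:=\ell_i$ otherwise.

The rows active at a nonzero point of $P$ are independent. By compactness, the same is true at small nonzero points of $C$, so all (L$_j$) hold there. Implication (2) is trivial for nonzero faces, and follows from the inverse function theorem for the face $\{0\}$. At $0$, the identity linearizes to order $d$. Hence $C$ is $C^d$-cone reducible.

It is not $C^{d+1}$-cone reducible. Indeed, $\ell_1+\ell_4=\ell_2+\ell_5$, and these four forms vanish at $(0,0,1,0)$. Evaluating (3) at this point gives $1=0$.

### 3.3 Constraint systems – a finite order is enough

The obstruction in Example 3.1 lies in an infeasible direction. If infeasible points are tested as well, the order is bounded by the defect. Neither MFCQ nor irredundancy is needed now.

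**Theorem 3.2.** *Let $F$ be of class $C^k$ with nonzero gradients and defect $c$. Then $F$ is $C^k$-linearizable if and only if*

1. *all equality subsystems are calm at $(0,0)$, and*
2. *(L$_j$) holds at all points near $0$ for $j=\min\{k,c-1\}$.*

*If $F$ is analytic and these conditions hold with $k=\infty$, then the chart can be chosen analytic.*

*Proof.* If $\Phi$ linearizes $F$, then 1. follows from Lemma 3.1, and $\Phi-\Phi(x)$ establishes (L$_j$) at $x$ for all $j\le k$.

Conversely, assume 1. and 2. We first observe that (L$_1$) holds even if $c\le1$. By Lemma 3.1, $\nabla F_{I(x)}(x)$ and $A_{I(x)}$ have the same circuits, and there is at most one. After rescaling, their rows therefore satisfy the same linear relations, which is (L$_1$). So (L$_j$) holds near $0$ for $j=\min\{k,j_0\}$, where $j_0:=\max\{1,c-1\}$.

We use induction on $m$, the empty system being trivial. Subsystems have defect at most $c$ and inherit 1. and 2. Hence all proper subsystems are $C^k$-linearizable. We check the assumptions of Proposition 3.1 for $J=\emptyset$. The first one follows from Lemma 3.1. The second follows from Lemma 3.3 if $I$ is a proper subset of $\{1,\dots,m\}$ or if $k\le j_0$.

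It remains to consider, for $k>j_0$, a slice $f$ of the full system. It is defined on $Y=(\ker A)^\perp$ and can be linearized to order $j_0$ by Lemma 3.3. In particular, $\operatorname{rank}\nabla f_I(0)=\operatorname{rank}A_I$ for all $I$. Suppose that $f$ has been linearized to order $d-1$, where $j_0<d\le k$, and take this linearization as coordinates.

If $\operatorname{rank}A_I<\dim Y$, then $I$ is a proper subset, so $f_I$ can be linearized to order $d$ by Lemma 3.3. By Lemma 3.2, the equations (3) with $i\in I$ are solvable in degree $d$. Since $d\ge c$, Lemma 3.4 of the appendix shows that all equations (3) have a common solution. Thus $f$ can be linearized to order $d$, and inductively to every order $j\le k$.

Proposition 3.1 now yields a chart $\Phi$ such that $F_i\circ\Phi^{-1}$ vanishes on $E_i$. This function has gradient $a_i$ at $0$, so it has the sign of $\ell_i$.

Finally, let $F$ be analytic. A $C^\infty$ linearization solves the homogeneous linear equations $\ell_i\circ\Phi-u_iF_i=0$ with smooth functions $u_i$. Taylor expansion gives a formal solution $(\Phi,u)$. The ring of formal power series is flat over the ring of convergent ones [11, Ch. III]. Hence this solution is a combination of convergent solutions with formal coefficients. Truncating the coefficients after degree one gives a convergent solution with $\Phi(0)=0$, $\nabla\Phi(0)=\mathrm{id}$ and $u_i(0)=1$. □

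**Corollary 3.1.** *Let $j_0=\max\{1,c-1\}$, and let $F$ be $C^{j_0}$-linearizable. If $F$ is of class $C^k$ with $j_0\le k\le\infty$, or analytic, then it has a linearization of the same class.*

The order $c-1$ cannot be lowered. For $c=2$, this will follow from the proof of Theorem 3.3. For $c\ge3$, it is shown by the next example, which even satisfies the full rank constraint qualification of [7, Prop. 3.3].

**Example 3.2.** Let $n\ge2$, $d:=c-1\ge2$ and $m=n+c$, and let any $n$ rows of $A$ be independent. Put $F_i:=\ell_i$ for $i<m$ and $F_m:=\ell_m+g$, where $g$ is homogeneous of degree $d$ and does not vanish identically on $E_m$.

Any $n$ of the equations have $0$ as an isolated solution. So (C) holds, and the active gradients are independent at small $x\ne0$. At $0$, the identity linearizes to order $d-1$. By Theorem 3.2, $F$ is $C^{c-2}$-linearizable.

The first $m-1$ rows have defect $d$. By Lemma 3.4, the linear mapping $\theta\mapsto(\ell_i\circ\theta|_{E_i})_{i<m}$ is surjective in degree $d$. Its kernel therefore has dimension
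$$n\binom{n+d-1}{d}-(n+d)\binom{n+d-2}{d}=\binom{n+d-2}{d-1}.$$
So the kernel consists exactly of the mappings $\rho(x)x$ with $\rho$ homogeneous of degree $d-1$. For these, $\ell_m\circ\theta$ vanishes on $E_m$. Hence (3) has no solution, and $F$ is not $C^{c-1}$-linearizable.

**Remark 3.2.** Theorem 3.2 answers the question raised in [7, Rem. 3.1]. The system $F$ has the same signs as some $C^1$ system satisfying CRCQ if and only if (C) holds and (L$_1$) holds near $0$.

Indeed, under these conditions one may take the system $A\Phi$. Conversely, let a system satisfy CRCQ. By the rank theorem, each $F_I$ is a function of $F_B$, which gives (C). For $I=I(x)$, complete $F_B$ to coordinates $(F_B,w)$. A translation in $w$ moves $x$ to $0$ and leaves $F_I$ unchanged. It transfers (L$_1$) from $0$, where it is trivial, to $x$. So the system is $C^1$-linearizable, and this property depends only on the signs.

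### 3.4 Unimodular and network Jacobians – calmness alone

We now look for Jacobians for which the pointwise test can be omitted.

**Theorem 3.3.** *For a matrix $A$ with nonzero rows, the following are equivalent:*

1. *$A$ is of unimodular type.*
2. *For every index set $I$ and every $N\ge0$, each $C^1$ system on $\mathbb R^n\times\mathbb R^N$ which vanishes at the origin, has Jacobian $(A_I,0)$ there and satisfies (C) is $C^1$-linearizable.*

*Proof.* Under 1., the matrix $(A_I,0)$ is of unimodular type as well. By Lemma 3.1, the active gradients at a nearby point have the same matroid as the corresponding gradients at the origin. So (M2) gives (L$_1$), and Theorem 3.2 applies.

If 1. fails, then by (M1) there is an index set $I$ from which $U_{2,4}$ arises by contracting an independent set. Hence $A_I$ has defect $2$. Write $\operatorname{Im}A_I=\ker M$ for a matrix $M$ with two rows. Its columns represent the dual matroid, so they span at least four different lines.

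Let $M(s)$ arise by rotating the columns on one of these lines through the angle $s$. Let $\Pi(s)$ be the orthogonal projection onto $\ker M(s)$, and put
$$F(x,s):=\Pi(s)A_Ix .$$
For small $s$, the matrix $\Pi(s)A_I$ has image $\ker M(s)$, so its row matroid does not depend on $s$. Thus (C) holds by Lemma 3.1.

Condition (L$_1$) at $(0,s)$ would give $\ker M(s)=D\ker M$ with $D$ invertible and diagonal. Then $M(s)D=RM$ for an invertible $2\times2$ matrix $R$. This matrix fixes three lines and so is a multiple of the identity. For small $s\neq0$ it also moves a fourth line, a contradiction. □

Replacing $s$ by a high power of $s$ gives a calm analytic system which is not $C^1$-linearizable, yet agrees with a linear one to any prescribed order at the origin. The nearby points in Theorem 3.2 are therefore indispensable.

Say that $A$ is of *network type* if, after a linear change of variables and multiplication of the rows by nonzero numbers, every $\ell_i$ has the form $x_p-x_q$ with $p,q\in\{0,\dots,n\}$ and $x_0:=0$. The rows are then the edges of a graph, and the circuits are its cycles.

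**Theorem 3.4.** *Let $\nabla F(0)$ be of network type, and let $F$ be of class $C^k$, $1\le k\le\infty$, or analytic. Then $F$ has a linearization of the same class if and only if the equality subsystems belonging to the cycles are calm.*

*Proof.* Necessity is part of Theorem 3.2. For sufficiency, (C) holds by Lemma 3.1, so it is enough to verify (L$_j$) for all $j\le k$ at a point $x$ near $0$. We discard the rows outside $I(x)$. As before, (M2) gives (L$_1$).

Take a linearization to order $j-1\ge1$ at $x$ as coordinates, and let the $g_i$ be as in Lemma 3.2. Consider a circuit $K$ with relation $\sum_K\mu_i\ell_i=0$. By Lemma 3.1, $F_K^{-1}(0)$ is a manifold, and its tangent space at the new origin is $\ker A_K$. On this manifold, $\sum_K\mu_ig_i$ is $o(\|\cdot\|^j)$. By homogeneity,
$$\sum_{i\in K}\mu_ig_i=0\quad\text{on }\ker A_K.\tag{6}$$

We solve (3) one row at a time. Replacing all $g_i$ by $g_i-\ell_i\circ\theta$ preserves (6). So suppose that $g_i=0$ on $E_i$ for $i<e$. We must satisfy equation $e$ while keeping the earlier ones. Let $\ell_e=x_p-x_q$, and let $\Gamma$ be the graph on $\{0,\dots,n\}$ formed by the earlier rows. If $\Gamma$ contains an edge $pq$, then $g_e=0$ on $E_e$ by (6), and there is nothing to do.

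Otherwise, write $g_e|_{E_e}$ as a polynomial in the coordinates $z_v:=x_v-x_p$ $(v\ne p,q)$. For each path from $p$ to $q$ in $\Gamma$, relation (6) says that this polynomial vanishes when $z_v=0$ at all inner vertices of the path. Consequently, for each of its monomials, the set $Z$ of vertices occurring in it separates $p$ from $q$ in $\Gamma$. Write the monomial as $\rho\prod_{v\in Z}(x_v-x_p)$ with a polynomial $\rho$. Let $U$ be the component of $p$ in $\Gamma-Z$, and put
$$\theta_w:=\rho\prod_{v\in Z}(x_v-x_w)\quad(w\in U),\qquad\theta_w:=0\quad(w\notin U).\tag{7}$$
For every edge $ww'$ of $\Gamma$, we have $\theta_w=\theta_{w'}$ on $\{x_w=x_{w'}\}$. This is clear if both ends or neither lie in $U$. If only $w$ does, then $w'\in Z$, and $\theta_w$ contains the factor $x_{w'}-x_w$. Moreover, $q\notin U$, so $\theta_p-\theta_q$ is the given monomial. Summing the mappings $(\theta_w-\theta_0)_{w=1}^n$ over all monomials gives the required solution. Lemma 3.2 now yields (L$_j$). □

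Vector fields of the form (7) are known from the theory of graphic arrangements, see [15].

The matrix of [7, Ex. 3.1] is of network type, its graph being a cycle of length four. Every system in $\mathbb R^3$ with this Jacobian satisfies (C) by [7, Prop. 3.3]. So the reduction found in [7, Ex. 3.3] exists for arbitrary smooth nonlinear terms. In contrast, Theorem 3.4 does not extend to all Jacobians of unimodular type.

**Example 3.3.** On $\mathbb R^6$, take the thirteen network forms given by $x_1,\dots,x_6$ and by the differences along the cycles $1234$ and $1256$. Add
$$\ell:=x_1-x_2+x_3-x_4,\qquad\ell':=x_1-x_2+x_5-x_6 .$$
Up to sign, these fifteen forms are the entries of
$$\begin{pmatrix}x_1&x_2-x_1&-x_2\\-x_4&x_4-x_3&x_3\\x_4-x_1&\ell&x_2-x_3\end{pmatrix}$$
and of the same array with $x_5,x_6$ in place of $x_3,x_4$. All row and column sums vanish. The forms thus parametrize the circulations on two copies of $K_{2,3}$ joined by three edges. By (M1), their matrix is of unimodular type.

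Define $F$ by replacing $\ell$ with $\ell\circ\varphi$, where $\varphi(x):=(x_v+x_v^2)_v$. To check (C), consider a circuit containing $\ell$. Let $V$ be the span of those members which involve $x_5$ or $x_6$. Then $V\cap\operatorname{span}\{x_1,x_2\}$ is spanned by some of $x_1$, $x_2$, $x_1-x_2$, since a fourth line in this plane would produce a minor $U_{2,4}$. Hence $\ell$ is a combination of network forms which vanish wherever the other members of the circuit do. A network form vanishing at $x$ also vanishes at $\varphi(x)$. So (C) follows from Lemma 3.1, and $F$ is $C^1$-linearizable by Theorem 3.3.

Suppose that $\theta$ solves (3) at $0$ for $j=2$. The forms $x_v$ force $\theta_v=x_vu_v$ with linear $u_v$. The differences force $u_v-u_w=\gamma_{vw}(x_v-x_w)$ with constants $\gamma_{vw}$. Summing around the two cycles, which share an edge, shows that all $\gamma_{vw}$ equal one number $\gamma$. Thus $\theta_v=\gamma x_v^2+u(x)x_v$ for a single linear form $u$. The equation for $\ell'$ at $(1,0,0,0,-1,0)$ gives $\gamma=0$. The equation for $\ell$ at $(1,0,-1,0,0,0)$ gives $\gamma=1$. Hence $F$ is not $C^2$-linearizable.

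For $k\ge2$, we leave open the exact description of the Jacobians for which calmness alone suffices.

## Appendix

**Proof of Proposition 3.1.** List the cells contained in $P_J$ by nondecreasing dimension. Faces of cells are cells, and two cells meet in a common face. Call the system *adjusted along $G$* if, for all $i\in I_G$, all small $z\in G$ and all $j\le k$,
$$z\in S_i\quad\text{and}\quad\ell_i(x)=o(\|x-z\|^j)\ \text{ on }S_i.\tag{8}$$
As $S_i$ is a graph over $E_i$, this means that $F_i|_{E_i}$ is $k$-flat on $G$.

Every point of $P_J\cap E_i$ lies in a listed cell $G$ with $i\in I_G$, and the assumptions are invariant under $C^k$ charts. So it suffices to prove the following. If the system is adjusted along all cells preceding $G$, then some $C^k$ chart adjusts it along $G$ and keeps the earlier adjustments.

Let $K$ be the union of the preceding cells. Then $K\cap G$ is the relative boundary $\partial G$. Both sets are empty for the first cell. Put $I:=I_G$, which we may assume nonempty, and
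$$Y:=Y_I,\qquad L:=Y^\perp=\operatorname{span}G,\qquad X_i:=Y\cap E_i .$$
We write points as $y+t$ with $y\in Y$, $t\in L$.

*Step 1: the curved face.* The equation $F_B(y+t)=0$ defines a $C^k$ function $y=\zeta(t)$ with $\zeta(0)=0$ and $\nabla\zeta(0)=0$. Since $\|\zeta(t)\|\le\kappa\|F_B(t)\|$, the earlier adjustments show that $\zeta$ is $k$-flat on $\partial G$.

Let $t\in G$ and $i\in J\setminus I$. The set $G\cap E_i$ is a proper face of $G$. By Hoffman's lemma, it contains some $z$ with $\|t-z\|\le\kappa|\ell_i(t)|$. As $F_i(z)=0$ and $\zeta(z)=0$, we get
$$F_i(\zeta(t)+t)\le\ell_i(t)+\varepsilon\|t-z\|\le0 .$$
So the assumptions apply at $\zeta(t)+t$. For $t\in G$, the system
$$f^t(y):=F_I(y+\zeta(t)+t)\qquad(y\in Y)$$
therefore vanishes at $0$ and can be linearized there to every order $j\le k$.

For all small $t\in L$, the zero set of $f^t_i$ is parametrized by
$$\sigma_i(\eta,t)=\eta+\gamma_i(\eta,t)a_i\qquad(\eta\in X_i).$$
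Here $\gamma_i$ is of class $C^k$, $\nabla\gamma_i(0,0)=0$, and $\gamma_i(0,t)=0$ for $t\in G$. The estimate $|\gamma_i(\eta,t)|\le\kappa(|F_i(\eta+t)|+\|\zeta(t)\|)$ shows that $\gamma_i$ is $k$-flat on $\{0\}\times\partial G$. Let $\gamma_{iq}(t)$ be the homogeneous Taylor term of degree $q\ge1$ of $\gamma_i(\cdot,t)$ at $0$. As a function of $t$, it is of class $C^{k-q}$ and $(k-q)$-flat on $\partial G$.

*Step 2: a regular choice of pointwise linearizations.* For all small $t\in L$ and $j\le k$, we construct polynomial mappings $\Theta_j(t):Y\to Y$ fixing $0$ with two properties:

(a) For $t\in G$, $\Theta_j(t)$ linearizes $f^t$ to order $j$.

(b) The coefficients of $\Theta_j(t)-\mathrm{id}$ are smooth functions of the $\gamma_{iq}(t)$, $q\le j$, and vanish when these arguments do. These functions are defined whenever the $\gamma_{i1}(t)$ lie in a neighbourhood of zero that does not depend on $j$.

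Put $p_i(\eta):=\eta+\sum_{q=1}^j\gamma_{iq}(t)(\eta)\,a_i$.

For $j=1$, consider the linear operator
$$\mathcal E\theta:=(\ell_i\circ\theta\circ\nabla p_i(0))_{i\in I}$$
on the endomorphisms $\theta$ of $Y$. Let $\mathcal E_0$ be its value when all $\gamma_{i1}$ vanish, and let $\mathcal E_0^+$ be the Moore-Penrose inverse. For $\mathcal E$ near $\mathcal E_0$, define $\Theta_1(t)$ as the unique solution of
$$\theta+\mathcal E_0^+(\mathcal E-\mathcal E_0)\theta=\mathrm{id}.$$
It is invertible and satisfies (b). Applying the projection $\mathcal E_0^+\mathcal E_0$ and using $\mathcal E_0\,\mathrm{id}=0$, we obtain $\mathcal E_0^+\mathcal E\,\Theta_1(t)=0$.

For $t\in G$, some invertible linear $T$ linearizes $f^t$ to order one. Then $\ker\mathcal E=(\ker\mathcal E_0)\circ T$, so $\operatorname{rank}\mathcal E=\operatorname{rank}\mathcal E_0$. On the other hand, $\operatorname{rank}\mathcal E_0^+\mathcal E\ge\operatorname{rank}\mathcal E_0$ by lower semicontinuity of the rank. Hence $\mathcal E_0^+\mathcal E$ and $\mathcal E$ have the same kernel, and (a) follows.

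For $j\ge2$, let $r_i$ be the part of degree $j$ of $\ell_i\circ\Theta_{j-1}(t)\circ p_i$. Let $T_i:X_i\to X_i$ be $\Theta_1(t)\circ\nabla p_i(0)$ followed by the orthogonal projection onto $X_i$. It is invertible for small $\gamma_{i1}(t)$. Define $\theta_j(t)$ as the least squares solution of minimal norm, among homogeneous mappings of degree $j$, of
$$\ell_i\circ\theta=-r_i\circ T_i^{-1}\quad\text{on }X_i\quad(i\in I),\tag{9}$$
and put $\Theta_j(t):=(\mathrm{id}+\theta_j(t))\circ\Theta_{j-1}(t)$. The left-hand side of (9) does not depend on $t$, so (b) holds. For $t\in G$, (9) is system (3) in the coordinates $\Theta_{j-1}(t)$. It is solvable by Step 1 and Lemma 3.2. Thus $\theta_j(t)$ is a true solution, and (a) holds.

*Step 3: a chart adjusted along $G$.* Let $\psi_j(t)$ be the part of degree $j$ of $\Theta_j(t)-\mathrm{id}$. The Taylor polynomial of degree $j$ of $\Theta_j(t)$ is then $\mathrm{id}+\psi_1(t)+\dots+\psi_j(t)$. By (b), $\psi_j$ is of class $C^{k-j}$ and $(k-j)$-flat on $\partial G$, and $\psi_1(0)=0$.

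There is a $C^k$ mapping $\psi:Y\times L\to Y$ with $\psi(0,t)=0$ whose Taylor terms in $y$ at $(0,t)$ are the $\psi_j(t)$. Indeed, prescribe the mixed derivatives on $\{0\}\times L$ by differentiating the $\psi_j$ in $t$. Condition (1) is then Taylor's theorem in $t$. Put
$$\Psi(y+t):=y-\zeta(t)+\psi(y-\zeta(t),t)+t .$$
This is a $C^k$ chart, $\Psi(\zeta(t)+t)=t$, and $\phi:=\Psi-\mathrm{id}$ is $k$-flat on $\partial G$.

For $i\in I$, the restriction of $\ell_i\circ\Psi$ to $S_i$ is given by the $C^k$ function
$$(\eta,t)\mapsto\ell_i\big(\sigma_i(\eta,t)+\psi(\sigma_i(\eta,t),t)\big).$$
By (a), it vanishes on $\{0\}\times G$ together with its $\eta$-derivatives of order at most $k$. Since $G$ is the closure of its interior in $L$, the mixed derivatives vanish there too. So $\Psi$ adjusts the system along $G$.

*Step 4: keeping the earlier adjustments.* If $K=\emptyset$, we are done. Otherwise put $\hat G:=\{\zeta(t)+t\mid t\in G\}$. For $x=\zeta(t)+t\in\hat G$, let $z$ be a point of $\partial G$ nearest to $t$. Hoffman's lemma, applied to $G\cap G'$ for each preceding cell $G'$, gives $\|t-z\|\le\kappa\,d(t,K)$. Together with $\|\zeta(t)\|\le\varepsilon\|t-z\|$, this yields $\|x-z\|\le\kappa\,d(x,K)$.

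As $\phi$ is $k$-flat at $z$, we obtain
$$\partial^\alpha\phi(x)=o(\|x-x'\|^{j-|\alpha|})\qquad(|\alpha|\le j\le k),$$
uniformly for $x\in\hat G$ and $x'\in K$ in a small closed ball. Hence the family which equals $\partial^\alpha\phi$ on $\hat G$ and $0$ on $K$ is well defined and satisfies (1). Let $\tilde\phi$ be a $C^k$ extension.

The chart $\mathrm{id}+\tilde\phi$ agrees to order $k$ with $\Psi$ on $\hat G$, and with the identity on $K$. Property (8) depends only on these derivatives. So the transformed system is adjusted along $G$ and along all preceding cells. □

The last lemma is closely related to the bound on the Castelnuovo-Mumford regularity of logarithmic vector fields in [3] and [17, Prop. 1.3]. We give a direct proof by the method of [3].

**Lemma 3.4.** *Let $\operatorname{rank}A=n$, and let $g_1,\dots,g_m$ be homogeneous polynomials of degree $d\ge c=m-n$. Suppose that, for each $I$ with $\operatorname{rank}A_I<n$, the equations (3) with $i\in I$ have a homogeneous solution of degree $d$. Then so has the whole system (3).*

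*Proof.* Let $R:=\mathbb R[x_1,\dots,x_n]$ and $\mathfrak m:=(x_1,\dots,x_n)$. For arbitrary linear forms $\ell_i$ and arbitrary vectors $b_i$ in a finite-dimensional space $W$, define the graded module
$$M:=(R\otimes W)\big/\textstyle\sum_iR\,\ell_ib_i,$$
with $W$ in degree zero. Let $M^{\rm tor}$ be the submodule of elements annihilated by a power of $\mathfrak m$. We claim that
$$M^{\rm tor}\text{ vanishes in all degrees }d\ge\dim W.\tag{10}$$

We use induction on $n+\dim W$. The cases $W=0$ and $n=0$ are clear. If the forms $\ell_i$ with $b_i\neq0$ do not span all linear forms, then in suitable coordinates $x_n$ does not occur in the relations. Multiplication by $x_n$ is then injective on $M$, and $M^{\rm tor}=0$. So assume that these forms span.

Choose a nonzero linear form $\lambda$ acting injectively on $M/M^{\rm tor}$. This is possible because that module has finitely many associated primes, none of which is $\mathfrak m$. Let $\omega\in M^{\rm tor}$ have degree $d\ge\dim W$. The module $M/\lambda M$ has the same form as $M$, in $n-1$ variables. By induction, $\omega=\lambda\omega'$ for some $\omega'$ of degree $d-1$. By the choice of $\lambda$, $\omega'\in M^{\rm tor}$.

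For $b_i\ne0$, the module $M/Rb_i$ has the same form as $M$, with $W/\mathbb Rb_i$ in place of $W$. By induction, $\omega'\in Rb_i$, so $\ell_i\omega'=0$. As these $\ell_i$ span all linear forms, $\omega=\lambda\omega'=0$. This proves (10).

Now take $W:=\mathbb R^m/\operatorname{Im}A$, which has dimension $c$, and let the $b_i$ be the classes of the unit vectors. The element $\omega:=\sum_ig_ib_i\in M$ vanishes exactly if $g_i=\ell_i\circ\theta+u_i\ell_i$ for some polynomial $\theta$ and $u_i$. Taking homogeneous parts, this is solvability of (3).

If $\operatorname{rank}A_I<n$, the assumption shows that $\omega\in\sum_{i\notin I}Rb_i$. Hence $\pi_I:=\prod_{i\notin I}\ell_i$ annihilates $\omega$. For $0\ne z\in\mathbb C^n$, the set $I=\{i\mid\ell_i(z)=0\}$ satisfies $\operatorname{rank}A_I<n$ and $\pi_I(z)\ne0$. By the Nullstellensatz, the ideal generated by these $\pi_I$ contains a power of $\mathfrak m$. So $\omega\in M^{\rm tor}$, and $\omega=0$ by (10). □
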